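# Exact Minimax Classification from Aggregated Gram Statistics via Sphere-Packing Label Codes

Claude

*Autonomous unpublished manuscript*

## Abstract

Statistics aggregation makes Federated Class-Incremental Learning (FCIL) independent of how the data are split. The server keeps the class sums and one Gram matrix pooled over all clients, stages and classes. We determine the best classifier that can be built from these statistics and the class counts, measured by worst-case 0-1 error over all feature distributions on $\mathbb R^M$ consistent with them. The minimax error over all deterministic classifiers equals the cost of a sphere packing, and an affine classifier attains it. If ridge regression gives every class an average own-class score of at least $3/4$, this error is exactly twice the largest trace of a graph Laplacian dominated by the ridge residual matrix. One $c\times c$ semidefinite program then yields an optimal classifier for $c$ classes. We call this method **S**phere-**P**acking **L**abel **C**odes (SPLC). The threshold is sharp: computing the minimax error is NP-hard when $3/4$ is replaced by any smaller constant. For i.i.d. data and a fixed feature map, a low-rank variant gives a test-error guarantee from $\tilde O(M+c)$ samples. Finally, for Gaussian class means with a power-law spectrum and $r$ directions above the noise, one-hot ridge regression has constant worst-case error after $O(r)$ classes. SPLC remains accurate for $e^{\Omega(r)}$ classes, which is optimal up to the constant in the exponent.

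## 1. Introduction

In FCIL, new classes arrive in stages, their samples are scattered over clients, and old samples cannot be revisited. Spatial-Temporal Statistics Aggregation (STSA; Guan et al., 2025) handles this setting with a frozen feature map. The server adds up local Gram matrices and class sums, and then solves a ridge regression with one-hot targets. Sums do not depend on the partition, so the result coincides with centralized ridge regression. ACIL, RanPAC and Fed3R rest on the same statistics (Zhuang et al., 2022; McDonnell et al., 2023; Fanì et al., 2024).

The purpose of these methods, however, is to classify all classes seen so far. Reproducing ridge regression leaves two gaps. ① **The limit of the statistics is unknown.** Many datasets share the same sums, and pooling hides which class is responsible for which part of the variance. ② **The classifier is chosen by convention.** One-hot regression can mask classes (Hastie et al., 2009), while linear discriminant analysis (LDA) is derived from a Gaussian model. Guan et al. leave better use of the statistics to future work. We therefore ask: *what is the smallest classification error that the aggregated statistics can guarantee, and which classifier guarantees it?*

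In this paper, we show that the optimal classifier is still a ridge regression, with different targets. Each class receives a ball, the balls must be disjoint, and their centers should be as easy to regress onto as possible. No deterministic classifier, however nonlinear, has smaller worst-case error. When every class has an average own-class ridge score of at least $3/4$, all balls can be given radius one, and finding the centers becomes a convex problem. The server solves it after aggregation, so invariance to data heterogeneity is preserved.

Our lower bounds treat features as arbitrary vectors in $\mathbb R^M$. They need not hold for a server that also exploits the range of the feature map or keeps unpooled Gram matrices. The paper is theoretical and reports no experiments.

Our contributions are as follows:

- We give an exact formula for the deterministic minimax error, for any number of classes and any statistics with nonsingular within-class covariance. An affine classifier attains it (Theorem 2.1).
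- We show that SPLC is exactly optimal under the $3/4$ condition, and that $3/4$ is the threshold for NP-hardness (Theorems 2.2 and 2.3). For i.i.d. data, its variant SPLC-E has a test-error guarantee that needs only finite second moments (Theorem 2.4).
- In a power-law model of random class arrivals, we determine up to constants how the minimax error grows with the number of classes. In the worst case, SPLC supports exponentially more classes than one-hot ridge regression (Theorem 3.1).

## 2. Method

### 2.1 Problem Definition

Fix a stage at which $c\ge2$ classes and $n$ samples have been seen. A sample is a feature vector $x\in\mathbb R^M$ with a label $y\in[c]$. The server holds the Gram matrix $\mathbf G=\sum xx^\top$, the class sums $\mathbf C^{(j)}$ and the class counts $n^{(j)}>0$. For a ridge coefficient $\gamma\ge0$, put

$$\pi_j=\frac{n^{(j)}}n,\qquad \mu_j=\frac{\mathbf C^{(j)}}{n^{(j)}},\qquad \Gamma=\frac{\mathbf G+\gamma I}{n},\qquad S=\Gamma-\sum_j\pi_j\mu_j\mu_j^\top .$$

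We call $(\pi,\mu,\Gamma)$ the *statistics*. Throughout, the pooled within-class covariance $S$ is positive definite. This is automatic when $\gamma>0$.

Let $\mathcal P$ be the set of laws on $\mathbb R^M\times[c]$ with

$$P(y=j)=\pi_j,\qquad \mathbb E[x\mid y=j]=\mu_j,\qquad \mathbb E\,xx^\top\preceq\Gamma .$$

It contains the empirical law of every dataset with the given sums. A *head* is any measurable map $h:\mathbb R^M\to[c]$. Its worst-case error and the minimax error are

$$\operatorname{Err}(h)=\sup_{P\in\mathcal P}P\big(h(x)\ne y\big),\qquad \mathcal E^\star=\inf_h\operatorname{Err}(h).$$

Requiring $\mathbb E\,xx^\top=\Gamma$ gives the same value of $\mathcal E^\star$ (**Appendix A**).

### 2.2 Sphere-Packing Label Codes (SPLC)

**Residual Matrix.** The server first solves the STSA regression with an unpenalized intercept. Write $\tilde x=(x,1)$, $\bar\mu=\sum_j\pi_j\mu_j$, $\Pi=\operatorname{diag}(\pi)$, and

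$$\tilde\Gamma=\begin{bmatrix}\Gamma&\bar\mu\\ \bar\mu^\top&1\end{bmatrix},\qquad \Xi=[\pi_1\tilde\mu_1,\dots,\pi_c\tilde\mu_c].$$

The ridge score vector and the $c\times c$ residual matrix are

$$s(x)=\Xi^\top\tilde\Gamma^{-1}\tilde x,\qquad L=\Pi-\Xi^\top\tilde\Gamma^{-1}\Xi .\tag{1}$$

The number $s_j(\mu_j)$ is the average score that samples of class $j$ receive for their own class. We call class $j$ *well fitted* if $s_j(\mu_j)\ge3/4$.

**Label Packing.** A *code* is a matrix $V=[v_1,\dots,v_c]$ with any number of rows. Ridge regression onto the targets $v_y$ has solution $Vs(x)$ and normalized objective value $\operatorname{tr}(VLV^\top)$ (Lemma A.1). A *packing* is a code together with radii $\rho\in[0,1]^c$ such that the open balls with centers $v_j$ and radii $\rho_j$ are pairwise disjoint. A ball of radius zero is empty. A packing defines the head

$$h_{V,\rho}(x)=\arg\min_j\ \|Vs(x)-v_j\|^2-\rho_j^2,\tag{2}$$

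with ties broken by index. The quadratic term is common to all classes, so this head maximizes $c$ affine functions of $x$.

**Theorem 2.1 (Exact minimax error).** *For all statistics with $S\succ0$,*

$$\mathcal E^\star=\min_{\text{packings }(V,\rho)}\ \operatorname{tr}(VLV^\top)+\sum_j\pi_j(1-\rho_j^2).\tag{3}$$

*The minimum is attained, and every minimizer satisfies $\operatorname{Err}(h_{V,\rho})=\mathcal E^\star$.*

**Remark 1.** The minimax error depends on the $M\times M$ Gram matrix only through the $c\times c$ matrix $L$. The radii let the optimal head give up on a class, partly or entirely, when protecting it would cost too much.

**Classifier Update.** SPLC sets every radius to one. With $u_{ij}=e_i-e_j$ and $A=V^\top V$, Eq. (3) becomes the semidefinite program (SDP)

$$\tau=\min\big\{\operatorname{tr}(AL):\ A\succeq0,\ \ u_{ij}^\top Au_{ij}\ge4\ \text{ for all } i<j\big\}.\tag{4}$$

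Given a solution $A$, the server predicts

$$h_{\rm SPLC}(x)=\arg\min_j\ (s(x)-e_j)^\top A\,(s(x)-e_j).\tag{5}$$

A *Laplacian* is a matrix $\Lambda=\sum_{i<j}w_{ij}u_{ij}u_{ij}^\top$ with all $w_{ij}\ge0$.

**Theorem 2.2 (Optimality of SPLC).** *For all statistics with $S\succ0$,*

$$\tau=2\max\{\operatorname{tr}\Lambda:\ \Lambda\text{ is a Laplacian},\ \Lambda\preceq L\},\tag{6}$$

*and the following hold.*

*(a) For every Laplacian $\Lambda\preceq L$,*

$$2\operatorname{tr}\Lambda-\sum_j(4\Lambda_{jj}-\pi_j)_+\ \le\ \mathcal E^\star\ \le\ \operatorname{Err}(h_{\rm SPLC})\ \le\ \tau .$$

*(b) If every class is well fitted, or if $\tau\le\min_j\pi_j$, then $\mathcal E^\star=\operatorname{Err}(h_{\rm SPLC})=\tau$.*

*(c) If $k$ classes are not well fitted, a head with $\operatorname{Err}(h)\le\mathcal E^\star+\varepsilon$ is obtained from $(\lceil2/\varepsilon\rceil+1)^k$ SDPs of the same size as (4).*

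**Remark 2.** One-hot decoding is the choice $A=2I$, which has cost $2\operatorname{tr}L$. By Eq. (6), it solves (4) exactly when $L$ is itself a Laplacian, that is, when $L$ has no positive off-diagonal entry. If in addition all classes are well fitted, STSA with an intercept is exactly minimax. The server can check both conditions.

For rational statistics, program (4) can be solved to accuracy $\varepsilon$ in time polynomial in the input length and $\log(1/\varepsilon)$. The constant $3/4$ cannot be lowered in this guarantee unless P = NP.

**Theorem 2.3 (Sharp threshold).** *Fix $\delta>0$. Given rational statistics with $s_j(\mu_j)\ge3/4-\delta$ for all $j$, it is NP-hard to approximate $\mathcal E^\star$ within additive error $c^{-20}$.*

**Discussion.** Pooling is what makes an exact solution possible. The worst-case error of any head is certified by one quadratic function per class. Since there is only one Gram matrix, these functions share their quadratic part, and their sublevel sets are balls in a common metric. The dual weight $w_{ij}$ measures how strongly a worst-case distribution confuses classes $i$ and $j$. The proofs are in **Appendices A–C**.

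### 2.3 A sample-efficient variant (SPLC-E)

Theorem 2.2 bounds the training error by $\tau$. To bound the test error with few samples, we reduce the number of rows of the code.

Fix $\varepsilon\in(0,1]$ and let $m=\lceil\kappa_0\varepsilon^{-2}\log c\rceil$ for a large absolute constant $\kappa_0$. The server draws $\Psi\in\mathbb R^{m\times c}$ with independent $N(0,1/m)$ entries and sets $V'=\Psi A^{1/2}/\sqrt{1-\varepsilon/3}$. It redraws until the columns of $V'$ have pairwise distances at least $2$ and $\operatorname{tr}(V'LV'^\top)\le(1+\varepsilon)\tau$. Each draw succeeds with probability at least $1/2$. SPLC-E is the head $h_{V',\mathbf 1}$. Classes absent from the sample are left out of the SDP and then given any codewords that keep all distances at least $2$.

**Assumption 1 (Sampling).** The feature map is fixed in advance. The $n\ge2$ pooled samples are i.i.d. from a law $P_0$ with $\mathbb E\|x\|^2<\infty$ and positive class probabilities. Their division among clients is arbitrary.

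**Theorem 2.4 (Test error).** *Let $\gamma>0$. Under Assumption 1, with probability at least $1-\delta$,*

$$P_0\big(h_{\text{SPLC-E}}(x)\ne y\big)\le(1+3\varepsilon)\,\tau+O\!\left(\frac{(M+c)\log c\,\log n}{\varepsilon^3n}+\frac{\log(1/\delta)}{\varepsilon n}\right),$$

*with an absolute implied constant. Moreover $\mathbb E\tau\le\tau_0$, where $\tau_0$ is the value of (4) for the class probabilities and means of $P_0$ and $\Gamma=\mathbb E_{P_0}xx^\top+(\gamma/n)I$.*

**Remark 3.** The leading term is computed from the aggregated statistics, without stored or held-out samples. The analysis of Guan et al. (2025) concerns regression error under a linear noise model. Theorem 2.4 concerns 0-1 error and assumes no model. The proof is in **Appendix D**.

## 3. Theoretical Comparisons

### 3.1 Setting

**Baselines.** The STSA head $h_{\rm STSA}$ selects the largest entry of $\mathbf C^\top(\mathbf G+\gamma I)^{-1}x$, so it maximizes $\pi_j\mu_j^\top\Gamma^{-1}x$. We also consider LDA, the nearest class mean rule (NCM), and joint training on the raw data.

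**Random Class Arrivals.** Guan et al. motivate a frozen backbone by the idea that new classes recombine a fixed stock of visual primitives. We model this as follows. Classes are balanced and $S$ is fixed. The whitened means $S^{-1/2}\mu_j$ are i.i.d. $N(0,B)$, where

$$B=\operatorname{diag}(b_1,\dots,b_M),\qquad b_i=(r/i)^a,\qquad a>1 .\tag{7}$$

The integer $r\in[1,M]$ counts the directions in which between-class variance is at least the within-class variance.

### 3.2 Main Results

**Theorem 3.1 (Class capacity).** *In model (7), there are constants $\kappa_1,\kappa_2>0$ depending only on $a$ such that, if $c\ge\kappa_2r$, then with probability at least $1-1/c$,*

$$\kappa_1\min\Big\{1,\Big(\frac{\log c}{r}\Big)^a\Big\}\le\mathcal E^\star\le\operatorname{Err}(h_{\rm SPLC})\le\kappa_2\Big(\frac{\log c}{r}\Big)^a,\qquad \operatorname{Err}(h_{\rm STSA})\ge\kappa_1 .$$

**Remark 4.** In this model, the unavoidable error grows only polylogarithmically as classes accumulate. SPLC attains this rate whether or not the classes are well fitted. The class means are random, but the errors are worst-case over the within-class distributions, so the theorem does not say that STSA fails under Gaussian noise.

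The next result gives one explicit distribution on which all three baselines fail. It is a form of masking that persists although the class means are linearly independent.

**Theorem 3.2 (A common failure case).** *For every $c\ge256$ there is a balanced law with linearly independent class means on which STSA with any ridge coefficient, LDA with any shrinkage toward the identity, and NCM all have error at least $1-2/\sqrt c$. From the same moments, SPLC with $\gamma=0$ has error at most $16/\sqrt c$.*

The proofs are in **Appendices E and F**.

### 3.3 Further Analysis

**Comparison with Joint Training.** A learner with access to the raw data is still limited by the Bayes error.

**Proposition 3.3.** *If $s_j(\mu_j)\ge1/2$ for all $j$, the largest Bayes error in $\mathcal P$ is $\tau/2$. A randomized decoder of the SPLC code has error at most $\tau/2$ on every law in $\mathcal P$.*

Under this condition, no classifier trained on the raw features has a better worst-case guarantee over $\mathcal P$ than randomized SPLC. The proof is in **Appendix G**.

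**Communication and Computation Overhead.** Clients send the STSA statistics and one count per class. The server solves one additional SDP, whose size depends only on $c$. Prediction uses a single affine layer. The head depends only on sums, so it is invariant to the partition and compatible with secure aggregation.

**Estimated Gram Matrices.** Suppose the server has only an estimate $\hat S$ with $(1-\varepsilon)S\preceq\hat S\preceq(1+\varepsilon)S$. The objective $J$ of Lemma A.1 then changes by a factor between $1-\varepsilon$ and $1+\varepsilon$. SPLC computed from $\hat S$ therefore has worst-case error at most $\tau(1+\varepsilon)/(1-\varepsilon)$.

## 4. Related Work

**Learning from Aggregated Statistics.** Existing methods use ridge heads (Zhuang et al., 2022; McDonnell et al., 2023; Fanì et al., 2024; Guan et al., 2025), class means (Legate et al., 2023), or Gaussian heads (Turazza et al., 2026). Goswami et al. (2025) find empirically that removing the between-class scatter improves the ridge head. FedRAN (Arockiaraj et al., 2026) compresses the Gram matrix and bounds the distance to the full ridge solution. To our knowledge, the optimal head for these statistics has not been determined before.

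**Minimax Classification from Moments.** The minimax probability machine and its average-error version treat two classes with separate covariances (Lanckriet et al., 2002; Huang et al., 2004). For two balanced classes, $\tau$ is the familiar bound of that theory with covariance $S$. For more classes, Kitahara et al. (2007) optimize a pairwise lower bound on the worst-case error. Frigyik and Gupta (2012) give non-matching bounds on the largest Bayes error. Razaviyayn et al. (2015) obtain a factor-two guarantee for binary labels and discrete features. Farnia and Tse (2016) fix the whole empirical feature marginal, which our server does not have. Our formulas are exact for any number of classes, in the different model of one pooled Gram matrix. The use of quadratic majorants is classical (Marshall and Olkin, 1960; Isii, 1962).

**Label Codes.** Regression onto learned targets appears in optimal scoring (Hastie et al., 1994). Weinberger and Chapelle (2008) use a decoder of the form (5) and learn its metric from margin constraints on individual samples. Bian and Tao (2011) use a related max-min distance SDP for dimension reduction. What is new here is that program (4) is exactly minimax among all deterministic classifiers under the stated condition, together with Eq. (3) and the sharp threshold. The randomized decoder uses the packing inequality of Blichfeldt (1929).

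## 5. Conclusion and Future Work

We determined the minimax classification error given class counts, class sums and a pooled Gram matrix. It is attained by ridge regression onto the centers of a sphere packing. When all classes are well fitted, one SDP finds the packing, and just beyond that condition computing the error is NP-hard. It remains open how much can be gained from knowing the range of the random feature layer. Whether SPLC improves average accuracy on standard benchmarks is an empirical question that we have not tested.

## Impact Statement

SPLC post-processes aggregated statistics and provides no privacy guarantee of its own. It targets average error, and the optimal packing in Theorem 2.1 may sacrifice a rare class. Applications that need guarantees for each class require a different objective.

## A. Proof of Theorem 2.1

**Notation.** $\|\cdot\|$ is the Euclidean norm for vectors and the spectral norm for matrices. For a code $V$ and an affine map $f(x)=W^\top x+w_0$, define

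$$J(f,V)=\operatorname{tr}(W^\top SW)+\sum_j\pi_j\|f(\mu_j)-v_j\|^2 .$$

For empirical statistics, $nJ$ is the ridge objective $\sum\|f(x)-v_y\|^2+\gamma\|W\|_F^2$.

**Lemma A.1.**

*(i) For $P\in\mathcal P$, we have $\mathbb E\|f(x)-v_y\|^2\le J(f,V)$, with equality if $\mathbb E\,xx^\top=\Gamma$.*

*(ii) $\min_fJ(f,V)=\operatorname{tr}(VLV^\top)$, attained at $f=Vs$.*

*(iii) $L\succeq0$, its kernel is spanned by $\mathbf 1$, and $L_{jj}=\pi_j(1-s_j(\mu_j))$.*

*Proof.* (i) Conditioning on $y$ shows that the expectation equals $J$ with $S$ replaced by $\mathbb E\,xx^\top-\sum_j\pi_j\mu_j\mu_j^\top\preceq S$.

(ii) We have $\tilde\Gamma\succ0$, since $\Gamma-\bar\mu\bar\mu^\top\succeq S$. Writing $f(x)=\tilde W^\top\tilde x$ gives

$$J=\operatorname{tr}(\tilde W^\top\tilde\Gamma\tilde W)-2\operatorname{tr}(\tilde W^\top\Xi V^\top)+\operatorname{tr}(V\Pi V^\top).$$

This is minimized at $\tilde W=\tilde\Gamma^{-1}\Xi V^\top$, with the stated value.

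(iii) Apply (ii) to a code with one row $v^\top$. Then $v^\top Lv\ge0$. Since $S\succ0$, equality holds exactly when a constant map fits $v$. Finally, column $j$ of $\Xi^\top\tilde\Gamma^{-1}\Xi$ is $\pi_js(\mu_j)$. ∎

In particular, class $j$ is well fitted if and only if $4L_{jj}\le\pi_j$.

*Proof of Theorem 2.1.* Let $F(V,\rho)$ be the objective in Eq. (3).

**Upper bound.** For a packing, put $q_j(x)=\|Vs(x)-v_j\|^2+1-\rho_j^2\ge0$. Suppose $h_{V,\rho}(x)=i\ne j$ and $q_j(x)<1$. Then $q_i(x)\le q_j(x)<1$, so $Vs(x)$ lies in two disjoint balls, which is impossible. Hence $\mathbb 1\{h_{V,\rho}(x)\ne j\}\le q_j(x)$ for all $x$ and $j$. Lemma A.1 gives

$$\operatorname{Err}(h_{V,\rho})\le F(V,\rho).\tag{8}$$

**Lower bound.** Fix any head $h$. For a finitely supported law $P$, let $\mathsf m(P)$ collect $P(y=j)$ and $\mathbb E[x\mathbb 1\{y=j\}]$ for all $j$, together with $\mathbb E\,xx^\top$. These vectors form a convex set $\mathcal M$. Let $\mathsf m_0$ be the vector given by the statistics.

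Every vector near $\mathsf m_0$ whose class probabilities sum to one has positive class probabilities, class means $\mu'_j$ and within-class covariance $S'\succ0$. It is realized by $x=\mu'_y+z$, where $z$ is independent of $y$ and uniform on the points $\pm\sqrt M\,S'^{1/2}e_i$. Thus $\mathsf m_0$ lies in the relative interior of $\mathcal M$.

On $\mathcal M$, define

$$\psi(\mathsf m)=\sup\{P(h(x)\ne y):\ P\text{ finitely supported},\ \mathsf m(P)=\mathsf m\}.$$

This function is bounded, and mixing laws shows that it is concave. A finite concave function has a supergradient at each relative interior point of its domain (Rockafellar, 1970, Theorem 23.4). So there is an affine function $\ell\ge\psi$ on $\mathcal M$ with $\ell(\mathsf m_0)=\psi(\mathsf m_0)$. Evaluating $\ell$ at the moments of the point mass at $(x,j)$ gives

$$q_j(x):=x^\top Hx+2g_j^\top x+a_j\ \ge\ \mathbb 1\{h(x)\ne j\}\qquad\text{for all }x,j,\tag{9}$$

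where the symmetric matrix $H$ does not depend on $j$. Every law with moments $\mathsf m_0$ satisfies $\mathbb E\,q_y(x)=\psi(\mathsf m_0)$.

Since $q_j\ge0$ everywhere, $H\succeq0$ and $g_j\in\operatorname{range}H$. Completing the square gives $q_j(x)=\|H^{1/2}x-v_j\|^2+\alpha_j$, with $v_j\in\operatorname{range}H$ and $\alpha_j\ge0$. Set $\rho_j=\sqrt{(1-\alpha_j)_+}$, so that $\alpha_j\ge1-\rho_j^2$.

Suppose the open balls of classes $i\ne j$ meet. Then they meet on the segment between their centers, at a point of the form $H^{1/2}x$. There $q_i(x)<1$ and $q_j(x)<1$, so Eq. (9) forces both $h(x)=i$ and $h(x)=j$. This contradiction shows that $(V,\rho)$ is a packing. By Lemma A.1,

$$\operatorname{Err}(h)\ge\psi(\mathsf m_0)=J(x\mapsto H^{1/2}x,V)+\sum_j\pi_j\alpha_j\ge F(V,\rho).$$

The value $\psi(\mathsf m_0)$ involves only laws with $\mathbb E\,xx^\top=\Gamma$, which proves the claim in Section 2.1.

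**Attainment.** The objective and the constraints are unchanged by isometries of the code. We may therefore take $V\in\mathbb R^{c\times c}$ with $V\mathbf 1=0$. These packings form a closed set, and $F$ has bounded sublevel sets on it by Lemma A.1(iii). ∎

## B. Proof of Theorem 2.2

Let $D(\alpha,\beta)=(\alpha+\beta)^2\,\mathbb 1\{\alpha\beta>0\}$. The pair $(V,\rho)$ is a packing exactly when $\|v_i-v_j\|^2\ge D(\rho_i,\rho_j)$ for all $i<j$. For fixed radii, SDP duality gives

$$\begin{aligned}\tau(\rho)&:=\min\{\operatorname{tr}(AL):A\succeq0,\ u_{ij}^\top Au_{ij}\ge D(\rho_i,\rho_j)\}\\&=\max\Big\{\sum_{i<j}w_{ij}D(\rho_i,\rho_j):\ w\ge0,\ \sum_{i<j}w_{ij}u_{ij}u_{ij}^\top\preceq L\Big\}.\end{aligned}\tag{10}$$

There is no duality gap and the maximum is attained, because $A=3I$ is strictly feasible. Since $\operatorname{tr}\Lambda=2\sum_{i<j}w_{ij}$, the case $\rho=\mathbf 1$ is Eq. (6).

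Put $F(\rho)=\tau(\rho)+\sum_j\pi_j(1-\rho_j^2)$. Theorem 2.1 says that $\mathcal E^\star=\min_\rho F(\rho)$.

**Lemma B.1.** *For $\alpha,\beta\in[0,1]$, we have $D(1,\beta)-D(\alpha,\beta)\le4(1-\alpha^2)$. If $\alpha>0$, the constant $4$ can be replaced by $3$.*

*Proof.* If $\beta=0$, the left side is zero. If $\alpha=0$, it is at most $4$. Otherwise it equals $(1-\alpha)(1+\alpha+2\beta)\le(1-\alpha)(3+\alpha)\le3(1-\alpha^2)$. ∎

**Lemma B.2.** *Replacing $\rho_j$ by $1$ does not increase $F(\rho)$ if $4L_{jj}\le\pi_j$. The same holds if $\rho_j>0$ and $3L_{jj}\le\pi_j$.*

*Proof.* Let $\rho'$ be the new radii, and let $w$ be optimal for $\rho'$ in Eq. (10). The same $w$ is feasible for $\rho$, and $\sum_{i\ne j}w_{ij}=\Lambda_{jj}\le L_{jj}$. By Lemma B.1,

$$\tau(\rho')-\tau(\rho)\le\sum_{i\ne j}w_{ij}\big[D(1,\rho_i)-D(\rho_j,\rho_i)\big]\le\pi_j(1-\rho_j^2).$$

The other term of $F$ decreases by exactly $\pi_j(1-\rho_j^2)$. ∎

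*Proof of (a).* The upper bounds follow from Eq. (8). Applying Lemma B.1 twice gives $D(\rho_i,\rho_j)\ge4-4(1-\rho_i^2)-4(1-\rho_j^2)$. By Eq. (10), every $\rho$ therefore satisfies

$$F(\rho)\ge2\operatorname{tr}\Lambda-\sum_j(4\Lambda_{jj}-\pi_j)(1-\rho_j^2)\ge2\operatorname{tr}\Lambda-\sum_j(4\Lambda_{jj}-\pi_j)_+ .$$

*Proof of (b).* Take $\Lambda$ optimal in Eq. (6). We have $4\Lambda_{jj}\le4L_{jj}$, and also $4\Lambda_{jj}\le2\operatorname{tr}\Lambda=\tau$. Under either hypothesis, the correction term in (a) vanishes.

*Proof of (c).* By Lemma B.2, some optimal $\rho$ equals $1$ on all well-fitted classes. Round the other radii down to multiples of $1/\lceil2/\varepsilon\rceil$. Since $D$ is nondecreasing in each argument, $\tau(\rho)$ does not increase. The other term of $F$ increases by at most $\varepsilon$. It suffices to solve Eq. (10) at every grid point, keep the smallest value of $F$, and apply Eq. (8). ∎

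**Running time.** In these programs we may impose $A\mathbf 1=0$. Then $3(I-\mathbf 1\mathbf 1^\top/c)$ is a relative interior feasible point. Also $\operatorname{tr}A\le\operatorname{tr}(AL)/\lambda_2$, where $\lambda_2$ is the smallest positive eigenvalue of $L$ and $\log(1/\lambda_2)$ is polynomial in the input length. The ellipsoid method therefore gives the running time stated in Section 2.2.

## C. Proof of Theorem 2.3

We reduce from computing the independence number $\alpha$ of a connected graph on $p$ vertices. We may assume that $p$ is large in terms of $\delta$. Let $N$ be the graph Laplacian, so that $0\preceq N\preceq pI$. Put $\eta=p^{-6}$, $c=2p$, and

$$L_0=\begin{bmatrix}I+\eta N&-I\\-I&I\end{bmatrix},\qquad \pi^0_j=\begin{cases}4+2\eta^2(N^2)_{jj}-2\eta^3N_{jj}(N^2)_{jj}-2\eta^3,&j\le p,\\4,&j>p.\end{cases}$$

Let $Z=\sum_j\pi_j^0\le9p$, $\pi=\pi^0/Z$ and $L=L_0/Z$. The matrix $L$ is the Laplacian of a connected weighted graph.

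**Realizing the statistics.** Let $Q=L+\mathbf 1\mathbf 1^\top/(cZ)$. Then $0\prec Q\prec\Pi$, because $\|ZQ\|<3<\min_j\pi^0_j$. Take $M=c$, $\mu_j=e_j$ and $S=(Q^{-1}-\Pi^{-1})^{-1}\succ0$. These statistics are rational and computable in polynomial time.

For a one-row code $v^\top$, minimizing $J$ over $W$ gives $(v-w_0\mathbf 1)^\top Q(v-w_0\mathbf 1)$, since $(S^{-1}+\Pi^{-1})^{-1}=Q$. Minimizing over $w_0$ gives $v^\top Lv$. So the residual matrix is indeed $L$.

For $j>p$ we have $L_{jj}/\pi_j=1/4$. For $j\le p$ we have $L_{jj}/\pi_j\le\min\{1/3,\,1/4+\delta\}$. Hence $s_j(\mu_j)\ge3/4-\delta$ for all $j$.

**Reduction to subsets.** By Lemma B.2, some optimal $\rho$ is zero on a set $\mathcal J\subseteq[p]$ and one elsewhere. For any such $\rho$, the codewords indexed by $\mathcal J$ are unconstrained. Minimizing over them replaces $L_0$ by its Schur complement $L_0/\mathcal J$.

The block $(L_0)_{\mathcal{JJ}}$ is positive definite with nonpositive off-diagonal entries, so its inverse is entrywise nonnegative. Thus $L_0/\mathcal J$ has nonpositive off-diagonal entries. Its row sums are zero, so it is a Laplacian. By Eq. (6), $Z\tau(\rho)=2\operatorname{tr}(L_0/\mathcal J)$.

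The upper-left block of $L_0^2$ is $2(I+\eta N)+\eta^2N^2$. Therefore

$$\begin{aligned}\operatorname{tr}L_0-\operatorname{tr}(L_0/\mathcal J)&=\operatorname{tr}\big[((L_0)_{\mathcal{JJ}})^{-1}(L_0^2)_{\mathcal{JJ}}\big]\\&=2|\mathcal J|+\eta^2\operatorname{tr}\big[(I+\eta N_{\mathcal{JJ}})^{-1}(N^2)_{\mathcal{JJ}}\big]\\&=2|\mathcal J|+\eta^2\sum_{j\in\mathcal J}(N^2)_{jj}-\eta^3\sum_{i,j\in\mathcal J}N_{ij}(N^2)_{ij}+\eta^3\xi_{\mathcal J}.\end{aligned}$$

The last step uses $(I+X)^{-1}=I-X+X^2(I+X)^{-1}$, which gives $0\le\xi_{\mathcal J}\le\eta p^5=1/p$. Substituting $\pi^0$ yields

$$Z\,F(\rho)=2\operatorname{tr}L_0-2\eta^3\Big(|\mathcal J|-\sum_{i\ne j\in\mathcal J}N_{ij}(N^2)_{ij}+\xi_{\mathcal J}\Big).$$

For a non-edge, $N_{ij}(N^2)_{ij}=0$. For an edge, it is the sum of the two degrees minus the number of common neighbors, which is at least $2$. Removing an endpoint of an edge inside $\mathcal J$ thus increases $|\mathcal J|-\sum_{i\ne j\in\mathcal J}N_{ij}(N^2)_{ij}$. The maximum of this expression is therefore $\alpha$.

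It follows that $Z\mathcal E^\star=2\operatorname{tr}L_0-2\eta^3(\alpha+\xi)$ for some $\xi\in[0,1/p]$. An estimate of $\mathcal E^\star$ within $c^{-20}$ determines $\alpha+\xi$ within $1/4$, and rounding recovers $\alpha$. ∎

## D. Proof of Theorem 2.4

**Projection.** For $X\succeq0$, the variable $\operatorname{tr}(\Psi X\Psi^\top)$ has mean $\operatorname{tr}X$ and variance at most $2(\operatorname{tr}X)^2/m$. Apply Chebyshev's inequality with $X=A^{1/2}LA^{1/2}$. With probability at least $3/4$, this trace is at most $(1+\varepsilon/3)\tau$.

The bound $\Pr(\chi_m^2\le(1-t)m)\le e^{-mt^2/4}$ and a union bound show that, with probability at least $3/4$, no squared distance between codewords falls below $1-\varepsilon/3$ times its original value. Since $(1+\varepsilon/3)/(1-\varepsilon/3)\le1+\varepsilon$, a draw succeeds with probability at least $1/2$.

**Uniform convergence.** Consider all sets of the form

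$$E=\{(x,y):\|W^\top x+w_0-v_y\|^2\ge1\}$$

with codewords in $\mathbb R^m$. They have $p=m(M+1+c)$ real parameters. Membership of a fixed sample is decided by a quadratic polynomial in these parameters.

By Warren's bound, $N\ge p$ polynomials of degree at most $d$ in $p$ variables have at most $(8edN/p)^p$ sign patterns (Goldberg and Jerrum, 1995). Our sets therefore induce at most $(32en)^p$ subsets of any $2n$ samples. This count is trivial when $p>2n$.

Let $P_n$ be the empirical law, and put $\beta=[p\log(32en)+\log(4/\delta)]/n$. The relative Vapnik–Chervonenkis inequality (Boucheron et al., 2005, Theorem 5.1) states that, with probability at least $1-\delta$, all these sets satisfy $P_0(E)-P_n(E)\le2\sqrt{\beta P_0(E)}$. Consequently,

$$P_0(E)\le P_n(E)+2\sqrt{\beta P_n(E)}+4\beta\le(1+\varepsilon)P_n(E)+5\beta/\varepsilon .$$

Take $E$ given by the code $V'$ and the map $V's(x)$. The codewords are at least $2$ apart, so every error of SPLC-E lies in $E$. Markov's inequality and Lemma A.1 give $P_n(E)\le(1+\varepsilon)\tau$. The first claim follows from $(1+\varepsilon)^2\le1+3\varepsilon$.

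**Expectation.** Let $(f_0,V_0)$ attain $\tau_0$. The code $V_0$ is feasible for every sample, so $\tau$ is at most the normalized empirical ridge objective at $(f_0,V_0)$. That objective has expectation $\tau_0$. ∎

## E. Proof of Theorem 3.1

All quantities in the theorem are invariant under invertible linear maps of the features, so we take $S=I$. Implied constants depend only on $a$. By enlarging $\kappa_2$, we may assume that $c$ is large. We use two standard bounds.

- **(R1)** An $N\times m$ matrix with independent centered entries bounded by $\ell$ has norm $O(\ell(\sqrt N+\sqrt m+t))$ with probability at least $1-2e^{-t^2}$ (Vershynin, 2018, Theorem 4.4.5).
- **(R2)** Let $\hat\Sigma$ be the sample second moment of $N$ i.i.d. $N(0,\Sigma)$ vectors, with $\|\Sigma\|\le\sigma^2$. For $t\ge1$, put $u=(\operatorname{tr}\Sigma/\sigma^2+t)/N$. Then $\|\hat\Sigma-\Sigma\|=O(\sigma^2(\sqrt u+u))$ with probability at least $1-e^{-t}$ (Koltchinskii and Lounici, 2017).

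**Upper bound for SPLC.** The bound is trivial if $\log c\ge r$. Otherwise let $m=\lceil\log c\rceil\le r$, and keep only the first $m$ coordinates.

A difference of two means then has density at most $(4\pi b_m)^{-m/2}$. A ball of radius $d$ in $\mathbb R^m$ has volume at most $(2\pi ed^2/m)^{m/2}$. For $d^2=2e^{-7}mb_m$, a given pair is therefore within distance $d$ with probability at most $e^{-3m}\le c^{-3}$. With probability at least $1-1/(2c)$, no pair is.

Let $f(x)$ be $2/d$ times the first $m$ coordinates of $x$, and let $v_j=f(\mu_j)$. This code is feasible in (4), so

$$\tau\le J(f,V)=4m/d^2=2e^7(m/r)^a .$$

**Lower bound for all heads.** Now let $m=\min\{r,\lfloor\log c/(14+a)\rfloor\}$, so that $b_m\ge1$. Partition the first $m$ coordinates into cubes of side $\sqrt{b_m}$, indexed by $z\in\mathbb Z^m$. Put $t_i=(m/i)^{a/2}\ge1$, and call a cube *typical* if $\sum_i|z_i|/t_i\le5m$. The number of typical cubes is at most

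$$e^{5m}\prod_{i\le m}\sum_{z\in\mathbb Z}e^{-|z|/t_i}\le e^{5m}\prod_{i\le m}3t_i\le e^{(7+a/2)m}\le\sqrt c,$$

where we used $m^m/m!\le e^m$.

A mean $\mu$ lies in a typical cube whenever its coordinates satisfy $\sum_{i\le m}|\mu(i)|/\sqrt{b_i}\le4m$. By Markov's inequality, this has probability at least $3/4$. So with probability $1-e^{-\Omega(c)}$, at least $c/2$ means lie in typical cubes. Using only the cube indices, we can then select $N\ge c/8$ disjoint pairs of classes, each pair sharing a cube.

Let $\Delta\in\mathbb R^{N\times M}$ have the differences of the paired means as its rows. Given the cube indices, its entries are independent and centered. Those in the first $m$ columns are bounded by $\sqrt{b_m}$. Those in a column $i>m$ are $N(0,2b_i)$, and $\sum_{i>m}b_i\le mb_m/(a-1)$. By (R1) and (R2), there is a constant $\kappa\ge1$ such that $\|\Delta\|^2\le\kappa cb_m$ with probability $1-e^{-\Omega(c)}$.

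Let $\Lambda$ be the Laplacian with weight $w=1/(4\kappa cb_m)$ on each selected pair. Take any $v\in\mathbb R^c$ and any affine $f(x)=\theta^\top x+w_0$. Writing $v_i-v_j$ as $\theta^\top(\mu_i-\mu_j)$ plus two residuals gives

$$v^\top\Lambda v\le3w\Big(\|\Delta\theta\|^2+\sum_j(f(\mu_j)-v_j)^2\Big)\le J(f,v^\top).$$

Hence $\Lambda\preceq L$ by Lemma A.1. Also $4\Lambda_{jj}\le1/c=\pi_j$. Theorem 2.2(a) now gives

$$\mathcal E^\star\ge4wN\ge(m/r)^a/(8\kappa).$$

**Lower bound for STSA.** Put $\Theta=I+B$ and $\xi_j=\Theta^{-1/2}\mu_j$. The covariance of $\xi_j$ has norm at most $1$ and trace at most $ra/(a-1)$.

Pair the classes as $(1,2),(3,4),\dots$. For a pair $(i,j)$, let $\zeta=\xi_i-\xi_j$. Call the pair *good* if

$$\|\xi_i\|^2+\|\xi_j\|^2\le\kappa r\qquad\text{and}\qquad\zeta^\top\Theta^{-1}\zeta\ge r/\kappa,$$

where $\kappa\ge1$ is a new constant. The coordinates between $r/2$ and $r$ contribute at least $2^{-a-1}\chi^2_\nu$ to $\zeta^\top\Theta^{-1}\zeta$, with $\nu\ge r/2$. Markov's inequality and the bound $\Pr(\chi^2_\nu\le t\nu)\le(et)^{\nu/2}$ show that, for large $\kappa$, a pair is good with probability at least $1/2$. Thus at least $c/8$ pairs are good, with probability $1-e^{-\Omega(c)}$.

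Let $\eta=1/(8\kappa^2)$. Here $\Gamma=I+c^{-1}\sum_j\mu_j\mu_j^\top$. For $c\ge\kappa_2r$, (R2) gives $\|\Theta^{-1/2}\Gamma\Theta^{-1/2}-I\|\le\eta$ with probability $1-e^{-\Omega(c)}$. The matrix $R=\Theta^{1/2}\Gamma^{-1}\Theta^{1/2}$ then satisfies $\|R-I\|\le2\eta$.

For a good pair, set $z_i=-t\,\Theta^{-1/2}\zeta$ with $t=6\kappa^2$. Since $\|\zeta\|^2\le2\kappa r$,

$$(\mu_i-\mu_j)^\top\Gamma^{-1}(\mu_i+z_i)=\zeta^\top R\xi_i-t\,\zeta^\top R\Theta^{-1}\zeta<3\kappa r-t\Big(\frac r\kappa-4\eta\kappa r\Big)=0 .$$

So STSA does not predict $i$ at $\mu_i+z_i$.

Let the first class $i$ of each good pair put conditional mass $1/(8t^2)$ on each of the points $\mu_i\pm z_i$. Put all remaining mass on the class means. The pooled within-class covariance of this law is

$$\frac1{4t^2c}\sum_iz_iz_i^\top\preceq\frac12\,\Theta^{-1/2}\Big(\frac1c\sum_j\xi_j\xi_j^\top\Big)\Theta^{-1/2}\preceq I .$$

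The law therefore belongs to $\mathcal P$, and STSA errs on it with probability at least $1/(64t^2)$.

For large $c$, the failure probabilities in the three parts sum to at most $1/c$. ∎

## F. Proof of Theorem 3.2

Work in $\mathbb R^{c+1}$ with basis $e_0,\dots,e_c$. Put $\delta=c^{-1/2}$ and $\sigma^2=4(1-\delta)/(\delta c)<1/4$. Let $y$ be uniform on $[c]$, and let $g$ be an independent random sign. Independently, let $z=-2$ with probability $1-\delta$ and $z=2(1-\delta)/\delta$ otherwise. Define

$$x=(y+\sigma g)e_0+(1+z)e_y .$$

The class means are $\mu_j=je_0+e_j$, and the pooled within-class covariance is $\sigma^2I$. With probability $1-\delta$ we have $x=x_0e_0-e_y$, where $x_0=y+\sigma g$. We examine the baselines on this event.

**NCM and LDA.** These heads coincide, since the covariance is isotropic and the classes are balanced. The squared distance from $x$ to $\mu_y$ is $\sigma^2+4$. The squared distance to an adjacent class mean is at most $\sigma^2+2\sigma+3$, which is smaller. Both heads err.

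**STSA.** Let $U=[\mu_1,\dots,\mu_c]$, $\omega=(1,\dots,c)^\top$ and $\lambda=\sigma^2+\gamma/n$. The score vector is proportional to

$$U^\top(\lambda I+UU^\top/c)^{-1}x=(\lambda I+U^\top U/c)^{-1}U^\top x .$$

Here $U^\top U=I+\omega\omega^\top$ and $U^\top x=x_0\omega-e_y$. By the Sherman–Morrison formula, the scores have the form $\beta\omega-\alpha e_y$ with $\alpha>0$. If $1<y<c$, the average score of the two adjacent classes exceeds the score of $y$. The error is therefore at least $(1-\delta)(1-2/c)\ge1-2/\sqrt c$.

**SPLC.** The code $v_j=2j$ and the map $f(x)=2x_0$ give $\tau\le4\sigma^2\le16/\sqrt c$. ∎

## G. Proof of Proposition 3.3

**Upper bound.** Let $V=A^{1/2}$, where $A$ solves (4). For any point $z$ and any $m$ of the codewords, Blichfeldt's inequality reads

$$\sum_j\|z-v_j\|^2\ge\frac1m\sum_{i<j}\|v_i-v_j\|^2\ge2(m-1).$$

Apply it to the codewords within distance $\sqrt2$ of $Vs(x)$. It shows that the numbers $(1-\|Vs(x)-v_j\|^2/2)_+$ sum to at most one. Predict class $j$ with this probability, and give any remaining probability to $h_{\rm SPLC}(x)$. By Lemma A.1, the error on every law in $\mathcal P$ is at most $\mathbb E\|Vs(x)-v_y\|^2/2\le\tau/2$.

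**Lower bound.** Take $\Lambda$ optimal in Eq. (6). The hypothesis gives $2\Lambda_{jj}\le2L_{jj}\le\pi_j$. Let a random probability vector $p$ equal $(e_i+e_j)/2$ with probability $4w_{ij}$, and $e_j$ with probability $\pi_j-2\Lambda_{jj}$. Draw $y$ from $p$. Then $\mathbb Ep=\pi$ and

$$R:=\mathbb E\,pp^\top=\Pi-\Lambda\succeq\Pi-L=\Xi^\top\tilde\Gamma^{-1}\Xi .$$

The block matrix $\begin{bmatrix}\tilde\Gamma&\Xi\\\Xi^\top&R\end{bmatrix}$ is therefore positive semidefinite. With $R^+$ the pseudoinverse, it follows that $\Xi R^+R=\Xi$ and $\Xi R^+\Xi^\top\preceq\tilde\Gamma$.

Define $\tilde x=\Xi R^+p$. The last row of $\Xi$ is $\pi^\top=\mathbf 1^\top R$, and $p\in\operatorname{range}R$ almost surely. So the last coordinate of $\tilde x$ is $1$. Moreover, $\mathbb E\,\tilde xe_y^\top=\Xi$ and $\mathbb E\,\tilde x\tilde x^\top\preceq\tilde\Gamma$, so this law belongs to $\mathcal P$.

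The feature $x$ is a function of $p$. Even a classifier that observes $p$ errs with probability at least $\frac12\sum_{i<j}4w_{ij}=\operatorname{tr}\Lambda=\tau/2$. ∎

## H. Pseudo-Code

**Algorithm 1: SPLC for FCIL.** At each stage:

1. Each client uploads its local Gram matrix, class sums and class counts.
2. The server adds these over clients and merges them with the statistics of earlier stages, as in STSA.
3. The server computes $s$ and $L$ by Eq. (1) and solves program (4).
4. It returns the head (5) and the error bound $\tau$. If $s_j(\mu_j)\ge3/4$ for all $j$, the head is minimax optimal.
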